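# Asymptotically Sharp Matrix–Vector Bounds for the Dominant Right Singular Subspaces of Model Discrete Ill-Posed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a discrete ill-posed problem $\min\|Ax-b\|$ with Gaussian white noise, Jia estimated how well the Krylov subspace of Lanczos bidiagonalization approximates the $k$ dimensional dominant right singular subspace $\mathcal V_k\subset\mathbb R^n$. We ask how much better any method can do. The competitors are all adaptive randomized algorithms that see $b$ and form exact products with $A$ and $A^T$, in any order and proportion.

For moderately and mildly ill-posed problems, we take $\sigma_j=j^{-\alpha}$ up to a relative tolerance of at most $k^{-2}$. We let $k$ and $n/k$ tend to infinity, with neither the tolerance nor the noise level exponentially small in $k$. Put $\kappa=\int_0^1(1-t^{2\alpha})^{-1/2}dt$. On a random problem of this kind, every algorithm with $(2\kappa-\epsilon)k$ products leaves a fixed fraction of the canonical angles bounded away from zero, except with probability $e^{-ck^2}$. With $(2\kappa+\epsilon)k$ products, Lanczos bidiagonalization makes all the angles exponentially small with high probability.

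For severely ill-posed problems with $\sigma_{j+1}\le\sigma_j/\rho$, Lanczos bidiagonalization is not optimal. It needs at least $2k-1$ products, whereas $k+O(1)$ products give any fixed accuracy in expectation, and $k$ are necessary when $n\gg k$.

## 1. Introduction and Preliminaries

We study the discrete ill-posed problem

$$
\min_{x\in\mathbb R^n}\|Ax-b\|,\qquad A\in\mathbb R^{m\times n},\quad m\ge n,\quad b=b_{true}+e, \tag{1.1}
$$

where $e$ is Gaussian with mean zero and covariance $\eta^2I$. Let $A=\sum_{j=1}^n\sigma_ju_jv_j^T$ be the singular value decomposition (SVD), with $\sigma_1>\dots>\sigma_n>0$ and orthogonal matrices $U=(u_1,\dots,u_m)$ and $V=(v_1,\dots,v_n)$. The problem is called severely ill-posed if $\sigma_j$ decays like $\rho^{-j}$ with $\rho>1$. If $\sigma_j$ decays like $j^{-\alpha}$, it is called moderately ill-posed for $\alpha>1$ and mildly ill-posed for $\frac12<\alpha\le1$. The usual model of the discrete Picard condition is $|u_j^Tb_{true}|=\sigma_j^{1+\beta}$ with $\beta>0$ [9, 10].

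The truncated SVD method seeks a solution in $\mathcal V_k=\operatorname{span}\{v_1,\dots,v_k\}$. LSQR and its relatives use the Krylov subspace $\mathcal V_k^R=\mathcal K_k(A^TA,A^Tb)$ instead. Jia [10] proved

$$
\|\tan\Theta(\mathcal V_k,\mathcal V_k^R)\|\le L_k
\Big(\sum_{j>k}\sigma_j^2|u_j^Tb|^2\Big)^{1/2}
\Big(\sum_{j\le k}\sigma_j^{-2}|u_j^Tb|^{-2}\Big)^{1/2}, \tag{1.2}
$$

where $L_k$ is the largest modulus at zero of the Lagrange polynomials with nodes $\sigma_1^2,\dots,\sigma_k^2$. He concluded that $\mathcal V_k^R$ is accurate for severely ill-posed problems and deteriorates with $k$ for the other two kinds. The resulting low rank approximations are studied in [11].

These results concern one particular subspace. They leave open whether the deterioration belongs to the method or to the problem. Our question is therefore: *How many products with $A$ and $A^T$ are needed to approximate $\mathcal V_k$, and does Lanczos bidiagonalization use the fewest?*

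For Krylov methods much is known. Kuijlaars [14] described which eigenvalues the Lanczos method finds, using Rakhmanov's constrained energy problem [17]; see also [2]. Meyer, Musco and Musco [16] showed that a single starting vector competes well with a block.

Lower bounds for arbitrary adaptive algorithms were obtained by Simchowitz, El Alaoui and Recht [19] for dominant eigenspaces of deformed Wigner matrices. Bakshi and Narayanan [1] and Zhang et al. [21] treated low rank approximation. These works determine orders of growth on spectra chosen to be hard. For linear systems, Dereziński, Epperly and Meyer [6] come within a factor of four of the Krylov cost when both $A$ and $A^T$ are available, using symmetric instances. The general reduction to block Krylov methods [5] replaces $\ell$ products by about $\ell^2/2$ vectors, which is too costly when $\ell$ is proportional to $k$. We know of no published bound that gives the leading constant for our question.

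The answer involves

$$
\kappa=\kappa(\alpha)=\int_0^1\frac{dt}{\sqrt{1-t^{2\alpha}}}
=\frac{\sqrt\pi\,\Gamma(1+\frac1{2\alpha})}{\Gamma(\frac12+\frac1{2\alpha})}\in(1,2). \tag{1.3}
$$

For the moderately and mildly ill-posed model problems of Assumption 4.1, an error tending to zero costs $(2\kappa+o(1))k$ products. Our main result, Theorem 5.1, is the lower bound for all algorithms. Theorem 4.3 shows that Lanczos bidiagonalization attains it. For $\alpha=1,2,3$ the cost per singular vector is $\pi$, about $2.62$ and about $2.43$ products.

For severely ill-posed problems with $\sigma_{j+1}\le\sigma_j/\rho$ and $n\gg k$, a fixed accuracy costs $k+O(1)$ products. This is asymptotically half the cost of forming $\mathcal V_k^R$. Thus Lanczos bidiagonalization is optimal where the estimates of [10] are least favorable, and it can be beaten where they are most favorable.

Section 2 defines the algorithms. Section 3 treats severely ill-posed problems. Sections 4 and 5 prove the upper and lower bounds for the other two kinds, and Section 6 concludes.

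We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. The orthogonal projector onto $\mathcal W$ is $\Pi_{\mathcal W}$, and $A_k$ is the best rank $k$ approximation to $A$. Constants denoted by $C$ do not depend on $k$ and may change from line to line.

## 2. Matrix–vector algorithms and Lanczos bidiagonalization

An *algorithm with $\ell$ products* receives $b$ and an independent random seed. In each of $\ell$ rounds it chooses $A$ or $A^T$ and a vector, and it receives their exact product. It then returns a $k$ dimensional subspace $\mathcal W\subset\mathbb R^n$. All choices are Borel functions of what it has seen. It may know the parameters of the model, other computation is free, and $\mathcal W$ need not lie in the span of the observed vectors.

The following elementary estimate links angles to low rank approximation.

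**Lemma 2.1.** *Let $\dim\mathcal W=k<n$, $w_j=\|\Pi_{\mathcal W}v_j\|^2$ and $\operatorname{exc}(\mathcal W)=\|A-A\Pi_{\mathcal W}\|_F^2-\|A-A_k\|_F^2$. Then $\sum_{j\le k}(1-w_j)=\|\sin\Theta(\mathcal V_k,\mathcal W)\|_F^2$, and*

$$
\sum_{j\le k}(\sigma_j^2-\sigma_{k+1}^2)(1-w_j)\le\operatorname{exc}(\mathcal W)
\le\sigma_1^2\|\sin\Theta(\mathcal V_k,\mathcal W)\|_F^2. \tag{2.1}
$$

*Proof.* The squared cosines of the canonical angles sum to $\sum_{j\le k}w_j$. Moreover, $\operatorname{exc}(\mathcal W)=\sum_{j\le k}\sigma_j^2(1-w_j)-\sum_{j>k}\sigma_j^2w_j$ and $\sum_{j>k}w_j=\sum_{j\le k}(1-w_j)$. ∎

Started from $b$, the $s$-step Lanczos bidiagonalization uses $2s$ products. It yields $AQ_s=P_{s+1}B_s$, where $P_{s+1}$ and $Q_s$ have orthonormal columns, $Q_s$ spans $\mathcal V_s^R$, and $B_s$ is bidiagonal. For $s\ge k$, the *Ritz subspace* $\mathcal W_{k,s}$ is the image under $Q_s$ of the $k$ dimensional dominant right singular subspace of $B_s$. By Ky Fan's principle, it minimizes $\operatorname{exc}$ among the $k$ dimensional subspaces of $\mathcal V_s^R$.

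## 3. The cost of approximating $\mathcal V_k$ for severely ill-posed problems

We use the Gaussian sketch of [8], but omit the second pass over $A$ that usually extracts the singular vectors. Put

$$
S_k=\sum_{j>k}\sigma_j^2\cdot\sum_{j\le k}\sigma_j^{-2}.
$$

This is the square of the rank one factor in (1.2) when all $|u_j^Tb|$ are equal.

**Theorem 3.1.** *Let $k<n$ and $p\ge10$, and let $\Omega\in\mathbb R^{m\times(k+p)}$ be standard Gaussian. Let $\mathcal W$ be the $k$ dimensional dominant left singular subspace of $A^T\Omega$. Then*

$$
\mathbb E\|\sin\Theta(\mathcal V_k,\mathcal W)\|\le
\frac{\sqrt{S_k}+5S_k}{(1-\sigma_{k+1}^2/\sigma_k^2)\sqrt{p-1}}. \tag{3.1}
$$

*If $\sigma_{j+1}\le\sigma_j/\rho$ for all $j$, with $\rho>1$, the right-hand side is at most $6\rho^{-1}(1-\rho^{-2})^{-3}(p-1)^{-1/2}$.*

*Proof.* Split the standard Gaussian matrix $(u_1,\dots,u_n)^T\Omega$ into its first $k$ rows $\Omega_1$ and the rest $\Omega_2$. Split $\operatorname{diag}(\sigma_j)$ into $\Sigma_1$ and $\Sigma_2$ accordingly. Choose an orthogonal matrix $(O_1,O_2)$, depending only on $\Omega_1$, such that $O_1$ spans the range of $\Omega_1^T$. Then

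$$
R=V^TA^T\Omega(O_1,O_2)=\begin{pmatrix}R_{11}&0\\R_{21}&R_{22}\end{pmatrix},
\qquad R_{il}=\Sigma_i\Omega_iO_l.
$$

Let the $k$ dominant singular triplets of $R$ satisfy $RZ=W\hat\Sigma$ and $R^TW=Z\hat\Sigma$. Partition $W$ and $Z$ after row $k$. The block rows give $R_{11}Z_1=W_1\hat\Sigma$ and $R_{22}^TW_2=Z_2\hat\Sigma$, so

$$
W_2=R_{21}R_{11}^{-1}W_1+R_{22}R_{22}^TW_2\hat\Sigma^{-2}.
$$

We have $\|W_2\|=\|\sin\Theta(\mathcal V_k,\mathcal W)\|$ and $\|\hat\Sigma^{-1}\|\le\|R_{11}^{-1}\|$. Hence

$$
\|W_2\|\le\|R_{21}R_{11}^{-1}\|+\|R_{22}\|^2\|R_{11}^{-1}\|^2\|W_2\|. \tag{3.2}
$$

The inverse Wishart matrix $(p-1)(\Omega_1\Omega_1^T)^{-1}$ has mean $I$, and its entries have variance at most $2/(p-3)$ [20]. Therefore $\mathbb E\|R_{21}R_{11}^{-1}\|_F^2=S_k/(p-1)$. Define

$$
\xi_1=\|(p-1)(R_{11}R_{11}^T)^{-1}-\Sigma_1^{-2}\|_F,\qquad
\xi_2=\|p^{-1}R_{22}R_{22}^T-\Sigma_2^2\|_F.
$$

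The matrix $\Omega_2O_2$ is standard Gaussian with $p$ columns and is independent of $\Omega_1$. Thus $\xi_1$ and $\xi_2$ are independent. With $h=\sqrt{2/(p-3)}$, summing the variances of the entries gives $\mathbb E\xi_1\le h\|\Sigma_1^{-1}\|_F^2$ and $\mathbb E\xi_2\le h\|\Sigma_2\|_F^2$.

The coefficient of $\|W_2\|$ on the right of (3.2) is at most

$$
\zeta=\frac p{p-1}(\sigma_{k+1}^2+\xi_2)(\sigma_k^{-2}+\xi_1),
$$

and $\zeta\ge\zeta_0=\sigma_{k+1}^2/\sigma_k^2$. Since $\|W_2\|\le1$, we obtain

$$
(1-\zeta_0)\|W_2\|\le\|R_{21}R_{11}^{-1}\|+\zeta-\zeta_0.
$$

Using $\sigma_{k+1}\le\|\Sigma_2\|_F$ and $\sigma_k^{-1}\le\|\Sigma_1^{-1}\|_F$, for $p\ge10$ we have

$$
\mathbb E(\zeta-\zeta_0)\le S_k\Big(\frac p{p-1}(1+h)^2-1\Big)\le\frac{5S_k}{\sqrt{p-1}}.
$$

This proves (3.1). The last assertion follows from $S_k\le\rho^{-2}(1-\rho^{-2})^{-2}$ and $\zeta_0\le\rho^{-2}$. ∎

The block triangular argument is in the spirit of [15]. Related bounds for sample covariance matrices are in [12]. What matters here is that the oversampling $p$ does not depend on $k$. A standard invariance argument shows that the leading term $k$ cannot be reduced.

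**Proposition 3.2.** *Fix $U$, the singular values and $b$, and let $V$ be Haar distributed. Every algorithm with fewer than $k$ products satisfies*

$$
\mathbb E\|\sin\Theta(\mathcal V_k,\mathcal W)\|^2\ge1-\frac k{n-k+1}.
$$

*Proof.* Each product can be formed from one product with $V$ or $V^T$, and we reveal these instead. A Haar matrix conditioned on one row or column is Haar on the complements. By induction, given the answers, $V$ is known on a subspace $\mathcal Y$ with $\dim\mathcal Y<k$, and it is a uniformly distributed isometry from $\mathcal Y^\perp$ onto $(V\mathcal Y)^\perp$.

Choose a unit vector $y\perp\mathcal Y$ supported on the first $k$ coordinates. Then $v=Vy\in\mathcal V_k$ is uniform on the unit sphere of a space of dimension at least $n-k+1$. Hence $\mathbb E\|\Pi_{\mathcal W}v\|^2\le k/(n-k+1)$, while $\|\sin\Theta(\mathcal V_k,\mathcal W)\|^2\ge1-\|\Pi_{\mathcal W}v\|^2$. ∎

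**Remark 3.1.** In Lanczos bidiagonalization, only the products with $A^T$ enlarge $\mathcal Y$. The same bound therefore holds for any output based on fewer than $2k-1$ of its products. The saving in Theorem 3.1 concerns the right subspace at a fixed accuracy. It says nothing about very high accuracy or about the cost of solving (1.1).

## 4. The cost of Lanczos bidiagonalization for moderately and mildly ill-posed problems

We use the singular value model of [10] with a small tolerance.

**Assumption 4.1.** *The numbers $\alpha>\frac12$ and $\beta>0$ are fixed, and $k\to\infty$. The quantities $m\ge n$, $\delta$ and $\eta$ depend on $k$ and satisfy*

$$
n/k\to\infty,\qquad0<\delta\le k^{-2},\qquad0<\eta\le1,\qquad
\log\frac1\delta+\log\frac1\eta=o(k).
$$

*A model problem is a problem (1.1) with $|j^\alpha\sigma_j-1|\le\delta$ for all $j$ and $b_{true}=\sum_j\sigma_j^{1+\beta}u_j$.*

For example, $\delta=e^{-\sqrt k}$ is allowed. So is $\eta=k^{-\alpha(1+\beta)}$, for which $k$ is the index at which the noise overtakes the signal.

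Put $\gamma=1/(2\alpha)$. The limiting distribution of the numbers $(k/j)^{2\alpha}$, each with weight $1/k$, is

$$
d\mu(x)=\gamma x^{-\gamma-1}dx,\qquad \mu\big((t^{-2\alpha},\infty)\big)=t.
$$

For a measure $\nu$ of bounded support, write $\Phi_\nu(x)=\int\log|x-u|\,d\nu(u)$. Let $r(y)=\sqrt{1-1/y}$ for real $y\notin[0,1]$, and let $r=0$ on $[0,1]$. For $y\notin[0,1]$ define

$$
d\lambda_y(x)=\frac1{\pi r(y)}\sqrt{\frac{1-x}x}\,\frac{dx}{y-x},\qquad0<x<1.
$$

This measure is positive for $y>1$ and negative for $y<0$.

**Lemma 4.2.**

*(i) The mass of $\lambda_y$ is $1/r(y)-1$, and $\Phi_{\lambda_y}\in C^1[0,\infty)$ with*

$$
\Phi_{\lambda_y}'(x)=\frac{r(y)-r(x)}{r(y)(y-x)}. \tag{4.1}
$$

*(ii) The measure $\omega=\int_1^\infty\lambda_y\,d\mu(y)$ has mass $\kappa-1$ and density at most $\frac{2\gamma}{\pi x}\arcsin\sqrt x$.*

*(iii) The function $\Psi(x)=\Phi_\omega(x)+\int_0^1\log|1-xt^{2\alpha}|\,dt$ is constant on $[0,1]$ and strictly increasing on $[1,\infty)$.*

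*Proof.* We use the classical integral

$$
\frac1\pi\int_0^1\sqrt{\frac{1-u}u}\,\frac{du}{x-u}=1-r(x),
$$

which is a principal value for $0<x<1$. It gives the mass of $\lambda_y$. It also gives (4.1), because

$$
\frac1{(x-u)(y-u)}=\frac1{y-x}\Big(\frac1{x-u}-\frac1{y-u}\Big).
$$

For (ii), the substitution $y=t^{-2\alpha}$ shows that $\int_1^\infty d\mu/r=\kappa$. The density bound follows from $d\mu(y)\le\gamma\,dy/y$ for $y\ge1$ and

$$
\int_1^\infty\frac{dy}{\sqrt{y(y-1)}\,(y-x)}=\frac{2\arcsin\sqrt x}{\sqrt{x(1-x)}}.
$$

In particular, $\Phi_\omega$ and $\Psi$ are continuous.

For $x\in[0,1]$, (4.1) gives $\Phi_{\lambda_y}(x)-\Phi_{\lambda_y}(0)=-\log(1-x/y)$. Integrating in $y$ yields $\Psi(x)=\Psi(0)$. For $x>1$,

$$
\Psi'(x)=-r(x)\,\mathrm{p.v.}\!\int_1^\infty\frac{d\mu(y)}{r(y)(y-x)}
=\gamma r(x)\int_1^\infty\frac{x^{-\gamma-1/2}-y^{-\gamma-1/2}}{(y-x)\sqrt{y-1}}\,dy>0,
$$

where we used $\mathrm{p.v.}\int_1^\infty(y-x)^{-1}(y-1)^{-1/2}dy=0$. ∎

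The next theorem is the form that the theory of [14] takes for our model. We prove it directly because the rescaled spectrum is unbounded.

**Theorem 4.3.** *Let Assumption 4.1 hold, let $\epsilon>0$, and put $s=\lfloor(\kappa+\epsilon/2)k\rfloor$. There is $c>0$ such that, for all large $k$ and every model problem,*

$$
\|\sin\Theta(\mathcal V_k,\mathcal W_{k,s})\|_F\le e^{-ck}
$$

*with probability at least $1-e^{-ck}$ over the noise. The cost is at most $(2\kappa+\epsilon)k$ products.*

*Proof.* Put $k'=\lceil(1+\epsilon/4)k\rceil$, $x_i=(k')^{2\alpha}\sigma_i^2$ and $\hat x_i=(k'/i)^{2\alpha}$. Choose monic polynomials $q$ of degree $\lceil(\kappa-1)k'\rceil$ with zeros in $[0,1]$, such that the zero counting measures divided by $k'$ converge weakly to $\omega$. For $j\le k$ set

$$
p_j(x)=q(x)\prod_{i\le k',\,i\ne j}(1-x/x_i).
$$

Its degree is below $\kappa k'$, and hence below $s$ for large $k$.

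For $i\le k'$ and $l\ne i$ we have $|1-\hat x_l/\hat x_i|\ge1/(Ck)$. Replacing $x_i$ or $x_l$ by its hatted value therefore changes $1-x_l/x_i$ by a factor $1+O(1/k)$. The whole product changes by a bounded factor.

Let $l>k'$, so that $x_l<1$. The principle of descent [18] and the continuity of $\Phi_\omega$ give $\log|q|\le k'\Phi_\omega+o(k)$ uniformly on $[0,1]$. Since $\log(1-x_lt^{2\alpha})$ decreases in $t$,

$$
\sum_{i\le k'}\log(1-x_l/\hat x_i)\le k'\int_0^1\log(1-x_lt^{2\alpha})\,dt.
$$

Omitting $i=j$ costs $O(1)$, because $\hat x_j\ge x_*=(1+\epsilon/4)^{2\alpha}>1$. Thus

$$
\log|p_j(x_l)|\le k'\Psi(0)+o(k). \tag{4.2}
$$

Next consider $p_j(x_j)$. The function $f(v)=\log|1-(v/j)^{2\alpha}|$ decreases on $(0,j)$, increases on $(j,\infty)$, and is negative on $(0,1)$. Hence

$$
\sum_{i\le k',\,i\ne j}f(i)\ge\int_1^{k'}f\ge\int_0^{k'}f=k'\int_0^1\log|1-\hat x_jt^{2\alpha}|\,dt.
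$$

Write $\log(x_j-u)=\log x_j+\log(1-u/x_j)$. The last term is equicontinuous in $u\in[0,1]$, so $\log|q(x_j)|\ge k'\Phi_\omega(\hat x_j)-o(k)$ uniformly in $j$. Therefore

$$
\log|p_j(x_j)|\ge k'\Psi(x_*)-o(k). \tag{4.3}
$$

By (4.2), (4.3) and Lemma 4.2, there is $c_0>0$ such that $|p_j(x_l)|\le e^{-c_0k}|p_j(x_j)|$ for all $l\ne j$. A multiple $z_j\in\mathcal V_s^R$ of $p_j((k')^{2\alpha}A^TA)A^Tb$ then satisfies

$$
z_j-v_j\perp\mathcal V_k,\qquad
\|z_j-v_j\|\le e^{-c_0k}\frac{\|A^Tb\|}{\sigma_j|u_j^Tb|}.
$$

We have $\mathbb E\|A^Tb\|^2\le C$, and $u_j^Tb$ has density at most $1/\eta$. Outside an event of exponentially small probability, therefore, $\|A^Tb\|\le e^{c_0k/4}$ and $|u_j^Tb|\ge e^{-c_0k/4}$ for all $j\le k$. The span of the $z_j$ is then exponentially close to $\mathcal V_k$. Lemma 2.1 and the minimizing property of $\mathcal W_{k,s}$ finish the proof, since $\sigma_1^2/(\sigma_k^2-\sigma_{k+1}^2)=O(k^{2\alpha+1})$. ∎

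## 5. A matching lower bound for all algorithms

In the *random model problem*, $U$ and $V$ are Haar distributed. The number $j^\alpha\sigma_j$ is uniform on $[1-\delta,1+\delta]$ for $j\le k^{3/2}$ and equals one for larger $j$. All these variables and the noise are independent. For large $k$, the $\sigma_j$ are strictly decreasing.

**Theorem 5.1.** *Let Assumption 4.1 hold and let $0<\epsilon<1$. There is $c=c(\alpha,\epsilon)>0$ such that, for all large $k$, every algorithm with at most $(2\kappa-\epsilon)k$ products satisfies*

$$
\mathbb P\big(\|\sin\Theta(\mathcal V_k,\mathcal W)\|_F^2\le ck\big)\le e^{-ck^2}
$$

*on the random model problem. Outside this event, $\|\sin\Theta(\mathcal V_k,\mathcal W)\|^2>c$, and at least $ck/2$ canonical angles have squared sine at least $c/2$.*

We will reveal all singular triplets outside a carefully chosen index set. We then construct a map on the hidden block that changes none of the algorithm's answers, but expands the set on which it succeeds by a factor $e^{c'k^2}$. That set must therefore be small. The change of variables and the energy estimate are methods of random matrix theory [3, 13]. The new ingredients are the hidden spectrum and the map. They are designed so that the numbers of products with $A$ and with $A^T$ enter the decisive term only through their sum.

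Put $\theta=\kappa+2$. We first choose the hidden spectrum.

**Lemma 5.2.** *There are $a>0$ and a positive measure $\nu\le\mu$ with bounded support, density at most $Cx^{-1/2}$, and mass greater than $\kappa+\theta-\epsilon/4$, such that $\Phi_\nu\in C^1[0,\infty)$ and*

$$
\Phi_\nu'(x)=\frac\theta{x+a^2},\qquad0\le x\le1. \tag{5.1}
$$

*Proof.* Choose a smooth function $0\le\varphi\le1$ with compact support in $(1,\infty)$ and $\int(\varphi/r)\,d\mu>\kappa-\epsilon/8$. Set

$$
\nu=\varphi\mu+\int\lambda_y\,\varphi(y)\,d\mu(y)-\theta\lambda_{-a^2}.
$$

Each of the three contributions is positive, and the density is at most $Cx^{-1/2}$. By Lemma 4.2(i), the mass is

$$
\int\frac\varphi r\,d\mu+\theta\Big(1-\frac a{\sqrt{1+a^2}}\Big),
$$

which is large enough if $\theta a<\epsilon/8$. The potential of $\varphi\mu$ is smooth, so (4.1) gives $\Phi_\nu\in C^1[0,\infty)$. On $[0,1]$, the first two contributions to $\Phi_\nu'$ cancel, and the third gives (5.1).

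It remains to check $\nu\le\mu$ on $(0,1)$. By Lemma 4.2(ii), the density of $\mu-\omega$ there is at least

$$
\frac{2\gamma}\pi x^{-\gamma-1}\arccos\sqrt x\ge\frac{2\gamma}\pi x^{-\gamma-1}\sqrt{1-x}.
$$

The density of $-\theta\lambda_{-a^2}$ is at most $\theta a\sqrt{1-x}/(\pi\sqrt x\,(x+a^2))$. With $\gamma'=\min\{\gamma,\frac12\}$,

$$
\frac{\theta a\,x^{\gamma+1/2}}{x+a^2}\le\theta a(x+a^2)^{\gamma'-1/2}\le\theta a^{2\gamma'}.
$$

This is at most $2\gamma$ for small $a$, as required. ∎

The function $\chi(t)=\nu((t^{-2\alpha},\infty))$ is nondecreasing and 1-Lipschitz, and it vanishes near zero. Define the hidden index set

$$
J=\big\{j\le\min\{n,k^{3/2}\}:\ \lfloor k\chi(j/k)\rfloor>\lfloor k\chi((j-1)/k)\rfloor\big\},\qquad N=|J|.
$$

For $j$ in this range, exactly $\lfloor k\chi(j/k)\rfloor$ elements of $J$ are at most $j$.

Let $\mathcal B$ be the set of $X\in\mathbb R^{N\times N}$ that have one singular value in each of the disjoint intervals $(k/j)^\alpha[1-\delta,1+\delta]$, $j\in J$. Denote the squares of these singular values by $x_j$. Since $n/k\to\infty$, their counting measure divided by $k$ converges weakly to $\nu$, uniformly over $\mathcal B$. For large $k$,

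$$
(\kappa+\theta-\epsilon/4)k\le N\le Ck,\qquad\|X\|\le R, \tag{5.2}
$$

where $R$ is a constant. Also $x_j<1$ for $j>k$, and $x_j\ge\frac12$ for $j\le k$.

For any square matrix $X$, let $\mathcal D(X)=\prod_{i<j}|\sigma_i(X)^2-\sigma_j(X)^2|$.

**Lemma 5.3.** *Uniformly over $X\in\mathcal B$ and $X'\in\mathbb R^{N\times N}$ with $\|X'\|\le R+1$,*

$$
\log\frac{\mathcal D(X')}{\mathcal D(X)}\le
k\operatorname{tr}\big[\Phi_\nu(X'^TX')-\Phi_\nu(X^TX)\big]+o(k^2).
$$

*Proof.* Write $I(\nu)=\iint\log|x-y|\,d\nu\,d\nu$. We first show that $2k^{-2}\log\mathcal D(X)\to I(\nu)$.

Let $y_1>\dots>y_N$ be the numbers $(k/j)^{2\alpha}$, $j\in J$. For $l<l'$, the interval $[y_{l'},y_l]$ has $\nu$-mass at least $(l'-l-1)/k$. An interval of length $h$ has $\nu$-mass at most $C\sqrt h$. Hence

$$
y_l-y_{l'}\ge C^{-1}\big((l'-l-1)/k\big)^2.
$$

Also $y_l-y_{l+1}\ge k^{-C}$, because $J\subset[1,k^{3/2}]$. Passing from the $y_l$ to the $x_j$ changes each difference by a factor $1+O(\delta k^{3/2})$. It follows that $k^{-2}\sum_{i\ne j}\log^2|x_i-x_j|\le C$. The logarithm is thus uniformly integrable, and weak convergence proves the claim.

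Now take any sequence of matrices $X'$. Along a subsequence, the counting measures of their squared singular values, divided by $k$, converge to a measure $\nu'$ with the same mass as $\nu$. Truncating the logarithm from below gives

$$
\limsup 2k^{-2}\log\mathcal D(X')\le I(\nu').
$$

For compactly supported measures of equal mass and finite energy, $I(\nu'-\nu)\le0$ [18, Lemma I.1.8]. Hence

$$
I(\nu')-I(\nu)\le2\int\Phi_\nu\,d(\nu'-\nu),
$$

and this also holds if $I(\nu')=-\infty$. Since $\Phi_\nu$ is continuous, no sequence can violate the asserted inequality by a fixed multiple of $k^2$. ∎

The next lemma deals with adaptivity. It is the Lebesgue measure version of the conditioning arguments in [4, 19].

**Lemma 5.4.** *Let a deterministic algorithm form $\ell<N$ products with $X\in\mathbb R^{N\times N}$ and $X^T$, using orthonormal vectors on each side. The matrices that give the same answers as $X$ form an affine space*

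$$
\mathcal F=X+\{E_1ZE_2^T:\ Z\in\mathbb R^{N_1\times N_2}\},
$$

*called a fibre. Here $E_i\in\mathbb R^{N\times N_i}$ has orthonormal columns, and $N_1+N_2=2N-\ell$. There is a measure $d\mathcal F$ on the set of fibres such that*

$$
\int f(X)\,dX=\int\Big(\int_{\mathcal F}f\Big)\,d\mathcal F
$$

*for all Borel functions $f\ge0$, with Lebesgue measure on each fibre.*

*Proof.* We use induction on $\ell$; the case $\ell=0$ is trivial. On a given fibre, the next side and the next vector are fixed. Suppose the next product is $Xq$; the other case is symmetric. The range of $E_2$ is the orthogonal complement of the earlier vectors on this side, so we may take $q$ as the first column of $E_2$. The product then reveals exactly the first column of $Z$. Apply Fubini's theorem to this column and the remaining ones. The bases can be chosen measurably by Gram–Schmidt. ∎

We now define two vector fields on a fibre. Put $F_i=E_iE_i^T$ and

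$$
K_1=(a^2I+XX^T)^{-1},\qquad K_2=(a^2I+X^TX)^{-1},
$$

$$
G=K_1X=XK_2,\qquad Y_i=E_i(E_i^TK_iE_i)^{-1}E_i^T.
$$

Let $\Pi$ be a symmetric matrix with $0\preceq\Pi\preceq I$ that is constant on the fibre. Write $\Pi'=I-\Pi$ and $H=\Pi X^TX\Pi'+\Pi'X^TX\Pi$. The fields are

$$
\Xi_1=Y_1GY_2,\qquad\Xi_2=F_1XHF_2.
$$

Both are tangent to the fibre, and $\operatorname{div}$ denotes the divergence within it.

**Lemma 5.5.** *For $\|X\|\le R$, we have $\|\Xi_i\|\le C$, and the derivative of $\Xi_i$ has norm at most $C$ with respect to $\|\cdot\|_F$. Moreover, $\langle G,\Xi_1\rangle\ge0$, and*

$$
\operatorname{div}\Xi_1=a^2N_1N_2+(N_1+N_2)\langle G,\Xi_1\rangle+O(N), \tag{5.3}
$$

$$
\begin{aligned}
\operatorname{div}\Xi_2={}&N_1\operatorname{tr}(HF_2)+\operatorname{tr}(F_1X\Pi X^T)\operatorname{tr}(\Pi'F_2)\\
&+\operatorname{tr}(F_1X\Pi'X^T)\operatorname{tr}(\Pi F_2)+O(N).
\end{aligned} \tag{5.4}
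$$

*All constants depend only on $a$ and $R$.*

*Proof.* We have $0\preceq Y_i\preceq(a^2+R^2)I$. This gives $\langle G,\Xi_1\rangle=\|Y_1^{1/2}GY_2^{1/2}\|_F^2\ge0$, and it shows that all factors of the $\Xi_i$ are bounded.

Keep $E_i$ and $\Pi$ fixed, and differentiate in an arbitrary direction $Z\in\mathbb R^{N\times N}$. Each derivative is a sum of a fixed number of maps $Z\mapsto LZL'$ and $Z\mapsto LZ^TL'$ with bounded $L$ and $L'$. This proves the derivative bound. The range of the derivative lies in the tangent space, so its trace there equals its trace on $\mathbb R^{N\times N}$. A map of the first kind has trace $\operatorname{tr}L\operatorname{tr}L'$. A map of the second kind has trace $\operatorname{tr}(L^TL')=O(N)$.

Write $\equiv$ for equality up to maps of the second kind. Using $I-XG^T=a^2K_1$, we find

$$
dK_1\equiv-K_1ZG^T,\qquad dK_2\equiv-G^TZK_2,\qquad dG\equiv a^2K_1ZK_2.
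$$

Since $dY_i=-Y_i(dK_i)Y_i$, it follows that

$$
d\Xi_1\equiv Y_1K_1\,Z\,G^T\Xi_1+a^2Y_1K_1\,Z\,K_2Y_2+\Xi_1G^T\,Z\,K_2Y_2.
$$

Now $\operatorname{tr}(Y_iK_i)=N_i$ gives (5.3). Similarly,

$$
d\Xi_2\equiv F_1\,Z\,HF_2+F_1X\Pi X^T\,Z\,\Pi'F_2+F_1X\Pi'X^T\,Z\,\Pi F_2,
$$

which gives (5.4). ∎

*Proof of Theorem 5.1.*

**Step 1: reduction to the hidden block.** Condition on the seed and on all $\sigma_j$, $u_j$, $v_j$ and $u_j^Te$ with $j\notin J$. Let $\tilde U$ and $\tilde V$ be fixed orthonormal bases of the orthogonal complements of these $u_j$ and $v_j$. Then

$$
A=A_0+k^{-\alpha}\tilde UX\tilde V^T,
$$

where $A_0$ is known. The matrix $X\in\mathcal B$ has Haar singular vectors and uniform singular values, all independent. Each product with $A$ or $A^T$ can be formed from one with $X$ or $X^T$.

The only other random input is $\tilde U^Tb$. Until Step 4, replace it by an arbitrary fixed vector $z$. The algorithm is then deterministic. Orthogonalizing its vectors and adding products if necessary, we may assume that Lemma 5.4 applies with $\ell=\lfloor(2\kappa-\epsilon)k\rfloor$. By (5.2), every fibre satisfies

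$$
N_1+N_2\ge2\theta k,\qquad N_i\ge N-\ell\ge2k. \tag{5.5}
$$

Take $\Pi=\tilde V^T\Pi_{\mathcal W}\tilde V$, which is constant on each fibre. For $X\in\mathcal B$, let $\Pi_L$ and $\Pi_R$ project onto its left and right singular vectors with indices $j\in J$, $j\le k$. Then $\Pi_R=\tilde V^T\Pi_{\mathcal V_k}\tilde V$. Since $\|\Pi_{\mathcal W}-\Pi_{\mathcal V_k}\|_F^2=2\|\sin\Theta(\mathcal V_k,\mathcal W)\|_F^2$, the event in the theorem implies that $X$ lies in

$$
\mathcal S_z=\{X\in\mathcal B:\ \|\Pi-\Pi_R\|_F^2\le2ck\}.
$$

**Step 2: the gain to first order.** Let $X\in\mathcal S_z$, and put

$$
\tau_1=\operatorname{tr}(F_1\Pi_L),\qquad\tau_2=\operatorname{tr}(F_2\Pi_R),\qquad g(X)=X\Phi_\nu'(X^TX).
$$

By (5.1), $g(X)=\theta G+D$, where $D=\Pi_LD\Pi_R$ and $\|D\|\le C$. Since $\Xi_1=F_1\Xi_1F_2$,

$$
|\langle D,\Xi_1\rangle|\le C\|\Pi_LF_1\|_F\|F_2\Pi_R\|_F\le C(\tau_1+\tau_2).
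$$

By (5.5), the term $(N_1+N_2-2\theta k)\langle G,\Xi_1\rangle$ is nonnegative. Hence (5.3) gives

$$
\operatorname{div}\Xi_1-2k\langle g(X),\Xi_1\rangle\ge4a^2k^2-C_1k(\tau_1+\tau_2)-O(k). \tag{5.6}
$$

If $\Pi$ is replaced by $\Pi_R$, then $H$ vanishes. Thus $\|\Xi_2\|_F\le C\sqrt{ck}$ and $|\langle g(X),\Xi_2\rangle|\le C\sqrt c\,k$. The same replacement changes each trace in (5.4) by at most $C\sqrt c\,k$. After the replacement we have

$$
\operatorname{tr}(F_1X\Pi_RX^T)\ge\tau_1/2,\qquad
\operatorname{tr}((I-\Pi_R)F_2)\ge N_2-k\ge k.
$$

The matrix $X(I-\Pi_R)X^T$ has at most $k$ zero eigenvalues, and $N_1\ge2k$. By Ky Fan's principle, $\operatorname{tr}(F_1X(I-\Pi_R)X^T)$ is at least the sum of the $k$ smallest $x_j$. Since $\nu$ has no atom at zero, this sum is at least $c_1k$ for a constant $c_1\in(0,\frac12]$. Therefore

$$
\operatorname{div}\Xi_2-2k\langle g(X),\Xi_2\rangle\ge c_1k(\tau_1+\tau_2)-C\sqrt c\,k^2-O(k). \tag{5.7}
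$$

Set $\Xi=\Xi_1+(C_1/c_1)\Xi_2$. The terms in $\tau_1+\tau_2$ cancel, and on $\mathcal S_z$ we obtain

$$
\operatorname{div}\Xi-2k\langle g(X),\Xi\rangle\ge(4a^2-C\sqrt c)k^2-O(k). \tag{5.8}
$$

None of the constants so far depends on $c$ or on the algorithm.

**Step 3: expansion of volume.** Let $T(X)=X+t\,\Xi(X)$ for a small fixed $t>0$. The map $T$ preserves each fibre. The part of a fibre with $\|X\|\le R$ is convex, and for small $t$ the derivative of $t\Xi$ has norm at most $\frac12$ there. So $T$ is injective on that part, and we may also assume $\|T(X)\|\le R+1$.

Apply the inequality $\log|1+w|\ge\operatorname{Re}w-|w|^2$, valid for $|w|\le\frac12$, to the eigenvalues of the derivative of $t\Xi$. The Jacobian of $T$ within the fibre then satisfies

$$
\log\operatorname{Jac}T\ge t\operatorname{div}\Xi-Ct^2k^2. \tag{5.9}
$$

Approximating $\Phi_\nu'$ uniformly by polynomials shows two things. First, the gradient of $\operatorname{tr}\Phi_\nu(X^TX)$ is $2g(X)$. Second, $g$ is uniformly continuous in the 2-norm on $\|X\|\le R+1$, with a modulus independent of $N$. Lemma 5.3 therefore gives

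$$
\log\frac{\mathcal D(T(X))}{\mathcal D(X)}\le2tk\langle g(X),\Xi\rangle+t\varpi(t)k^2+o(k^2), \tag{5.10}
$$

where $\varpi$ does not depend on $k$ and $\varpi(t)\to0$ as $t\to0$. Fix $t$ and $c$ small enough. By (5.8)–(5.10), for large $k$,

$$
\operatorname{Jac}T(X)\,\frac{\mathcal D(X)}{\mathcal D(T(X))}\ge e^{a^2tk^2},\qquad X\in\mathcal S_z. \tag{5.11}
$$

Let $\mathsf m$ be the measure on $\mathbb R^{N\times N}$ with Haar singular vectors and Lebesgue measure on the ordered singular values. By the Jacobian formula for the SVD [7], $d\mathsf m$ is a constant multiple of $dX/\mathcal D(X)$. Change variables in each fibre, and integrate over the fibres by Lemma 5.4. Then (5.11) yields

$$
e^{a^2tk^2}\,\mathsf m(\mathcal S_z)\le\mathsf m(\{\|X\|\le R+1\})\le(R+1)^N.
$$

The law of $X$ is $\mathsf m$ restricted to $\mathcal B$ and normalized. Also $\mathsf m(\mathcal B)\ge(2\delta k^{-\alpha/2})^N=e^{-o(k^2)}$. Uniformly in $z$ and in the algorithm, we conclude that

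$$
\mathbb P(X\in\mathcal S_z)\le e^{-a^2tk^2+o(k^2)}. \tag{5.12}
$$

**Step 4: the right-hand side.** Given all singular triplets, $\tilde U^Tb$ is Gaussian with bounded mean and covariance $\eta^2I$. Its density is at most $\eta^{-N}$. Since $N=O(k)$ and $\eta\le1$, its norm exceeds $k$ with probability at most $e^{-k^2/4}$ for large $k$. The conditional probability of the event in the theorem is thus at most

$$
e^{-k^2/4}+\eta^{-N}\int_{\|z\|\le k}\mathbb P(X\in\mathcal S_z)\,dz
\le e^{-k^2/4}+(2k/\eta)^Ne^{-a^2tk^2+o(k^2)}.
$$

By Assumption 4.1, $(2k/\eta)^N=e^{o(k^2)}$. Decrease $c$ so that $c\le\min\{a^2t/2,1/8\}$, and average over the conditioning of Step 1. ∎

The same threshold holds for near best rank $k$ approximation in the Frobenius norm.

**Corollary 5.6.** *Under the hypotheses of Theorem 5.1, there is $c>0$ with the following property for all large $k$. If an algorithm with at most $(2\kappa-\epsilon)k$ products returns a matrix $\tilde A$ of rank at most $k$ for the random model problem, then*

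$$
\|A-\tilde A\|_F^2\ge(1+c)\|A-A_k\|_F^2
$$

*with probability at least $1-e^{-ck^2}$. With $(2\kappa+\epsilon)k$ products, Lanczos bidiagonalization achieves a factor of at most $1+e^{-ck}$ with probability at least $1-e^{-ck}$.*

*Proof.* Let $\mathcal W$ be a $k$ dimensional subspace containing the row space of $\tilde A$. Then $\|A-\tilde A\|_F\ge\|A-A\Pi_{\mathcal W}\|_F$. Let $c_0$ be the constant of Theorem 5.1. With the stated probability, $\sum_{j\le k}(1-w_j)>c_0k$ in the notation of Lemma 2.1.

The indices $j\le(1-c_0/2)k$ contribute at least $c_0k/2-1$ to this sum, and for them $\sigma_j^2-\sigma_{k+1}^2\ge k^{-2\alpha}/C$. Hence $\operatorname{exc}(\mathcal W)\ge k^{1-2\alpha}/C$, while $\|A-A_k\|_F^2\le Ck^{1-2\alpha}$.

For the last assertion, take $\tilde A=A\Pi_{\mathcal W_{k,s}}$, which is available from $AQ_s$. Then apply Theorem 4.3 and (2.1). ∎

**Remark 5.1.** Forming $\mathcal V_k^R$ costs $2k-1$ products, and $\kappa>1$. Theorem 5.1 therefore shows that no subspace of the same cost has an error tending to zero on all model problems. Other starting vectors, blocks, restarts and preconditioners built from products cannot change this.

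**Remark 5.2.** Symmetric positive definite instances could not give Theorem 5.1. For them, the polynomials in the proof of Theorem 4.3 may be applied to $A$ itself, with $\alpha/2$ in place of $\alpha$. The cost is then $(\kappa(\alpha/2)+o(1))k$ products, and $\kappa(\alpha/2)\le\sqrt2\,\kappa(\alpha)$.

## 6. Conclusions

We have determined the leading term of the number of products with $A$ and $A^T$ needed to approximate $\mathcal V_k$ for model problems of all three kinds. Under Assumption 4.1, a vanishing error for moderately and mildly ill-posed problems costs $(2\kappa(\alpha)+o(1))k$ products, and Lanczos bidiagonalization attains this. The loss of accuracy observed in [10] can thus be removed by taking slightly more than $\kappa(\alpha)k$ steps, and no algorithm removes it at an asymptotically smaller cost. For geometric decay and $n\gg k$, a fixed accuracy costs $k+O(1)$ products, so that half of the Lanczos products can be saved.

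The analysis assumes exact arithmetic. The constant $c$ in Theorem 5.1 is not explicit and may be small, so the theorem does not rank algorithms at a moderate fixed accuracy. Two questions remain open. The first is whether the exponential rate of Lanczos bidiagonalization beyond the threshold is also optimal. The second is whether the lower bound persists for $\delta=0$, when the algorithm knows the singular values exactly.
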